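\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Uncoded Aggregated MapReduce:\\ A Short Proof of the CAMR Load Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a MapReduce cluster runs several jobs whose intermediate values can be aggregated, extra storage can be used to lower the shuffle traffic. Konstantinidis and Ramamoorthy showed that $K=kq$ servers ($k,q\geq 2$), each storing a fraction $(k-1)/K$ of the combined data of all jobs, can process $q^{k-1}$ jobs at communication load $\frac{k(q-1)+1}{q(k-1)}$. Their proof uses a resolvable design and a three-stage coded shuffle. We prove this achievability result in the same model with no design and no coding. For $k\geq 3$ our scheme stores jobs whole; its load is strictly smaller, and any number of jobs from $2\max\{q,k-1\}$ upward suffices. Independently, we show that their placement, in which no server holds a whole job, attains exactly their load without coding across jobs. This second shuffle takes one round for coordinatewise linear aggregation and two rounds in general.
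\end{abstract}

\section{Introduction}

A MapReduce computation \cite{DeanG08} maps pieces of a data set to intermediate values, shuffles these values among the servers, and reduces them to the outputs. The shuffle is often the expensive step, and two ways of shortening it are well known. If the reduce operation is associative and commutative, a server can merge many values into one before sending them; this is the \emph{combiner} of \cite{DeanG08}. If the data are stored redundantly, one coded transmission can serve several receivers; this is coded distributed computing \cite{LiMA16}.

Compressed Coded Distributed Computing (CCDC) \cite{CCDC} uses both ideas on a collection of jobs. With $K$ servers, each storing a fraction $\mu$ of all the data, it reaches load $(1-\mu)(\mu K+1)/(\mu K)$ using $\binom{K}{\mu K+1}$ jobs. Coded Aggregated MapReduce (CAMR), due to Konstantinidis and Ramamoorthy \cite{CAMR}, reaches the same load with $q^{k-1}$ jobs when $K=kq$ and $\mu K=k-1$.

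The only proof of the latter result that we know is the one in \cite{CAMR} and its journal version \cite{KR20}. It builds a resolvable design from a parity-check code and uses intersection properties of the blocks established in \cite{TangR18}. It then applies a coded exchange to two families of server groups and completes the delivery in a third stage.

\subsection{Main contributions of this work}

We give a short proof of the CAMR achievability result (Theorem~\ref{thm:main}). It rests on one observation. The model of \cite{CCDC,CAMR} limits a server's \emph{total} storage, and for $k\geq3$, $q\geq2$ the CAMR budget has room for entire jobs. A server that holds an entire job can combine all of its values, so every other server needs at most one value from that job. Dealing out the jobs cyclically therefore gives a load close to $1-\mu$, whereas the target is $(1-\mu)k/(k-1)$. All that remains is to check a rounding error. For $k=2$, plain combining meets the target exactly.

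Both ingredients are old. They are the combiner of \cite{DeanG08} and the uncoded baseline of \cite{LiMA16}, with a job in the role of a file. Our contribution is to notice that together they imply the CAMR result and, for $k\geq3$, improve both its load and its number of jobs. Sections~\ref{sec:scheme} and~\ref{sec:load} contain the entire proof.

One may prefer that no server hold a whole job, although the model does not ask for this. Theorem~\ref{thm:split} treats the per-job placement of \cite{CCDC,CAMR} with arbitrary sets of owners. It gives exactly the CAMR load with as few as $q$ jobs, in one round for coordinatewise linear aggregation and in two rounds for general aggregation. The proof of Theorem~\ref{thm:main} does not use it.

\section{Problem Formulation}
\label{sec:formulation}

We use the model of \cite{CAMR} and write $[n]=\{1,\dots,n\}$. Servers $U_1,\dots,U_K$, connected by a shared broadcast link, process $J$ jobs. Each job has $N$ subfiles, all of the same size, and $Q$ output functions, where $K$ divides $Q$. Each server is responsible for $Q/K$ functions of every job. As in \cite{CAMR} we take $Q=K$; repeating the shuffle $Q/K$ times handles the general case at the same load.

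In the Map phase, a server that stores subfile $n$ of job $j$ computes the $B$-bit intermediate values $\nu_{t,n}^{(j)}$ for all $t\in[K]$. After the Shuffle phase, $U_t$ must output
$$\phi_t^{(j)}=\nu_{t,1}^{(j)}*\nu_{t,2}^{(j)}*\dots*\nu_{t,N}^{(j)}\qquad\text{for every } j\in[J].$$
Here $*$ is any associative and commutative operation on $B$-bit values, possibly depending on $t$ and $j$. We call $\phi_t^{(j)}$ an \emph{aggregate function}. Its \emph{aggregate} over a nonempty set of subfiles is the $*$-product of the corresponding values, which again has $B$ bits.

\begin{definition}
A scheme has \emph{storage fraction} at most $\mu$ if each server stores at most $\mu JN$ of the $JN$ subfiles.
\end{definition}

\begin{definition}
A scheme whose shuffle sends $T$ bits in total has \emph{communication load} $L=T/(JKB)$.
\end{definition}

\begin{definition}
A shuffle has \emph{one round} if each message depends only on its sender's Map outputs, as in \cite{CCDC,CAMR}. Messages in a second round may also depend on those of the first.
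\end{definition}

Throughout, $k\geq2$ and $q\geq1$ are integers, and
\begin{gather}
K=kq,\qquad \mu=\frac{k-1}{K},\nonumber\\
L_{\mathrm{CAMR}}=\frac{k(q-1)+1}{q(k-1)}=1-\mu+\frac{1-\mu}{k-1}.
\label{eq:target}
\end{gather}
The last expression equals the CCDC load at storage fraction $\mu$. The first assertion below is the main result of \cite{CAMR}, and the second strengthens it.

\begin{theorem}
\label{thm:main}
Let $k,q\geq2$ and let $k$ divide $N$. For $J=q^{k-1}$ jobs with arbitrary aggregate functions, there is a one-round scheme with storage fraction at most $\mu$ and load at most $L_{\mathrm{CAMR}}$.

If $k\geq3$, such a scheme exists for every
\begin{equation}
\label{eq:jobs}
J\geq 2\max\{q,\,k-1\},
\end{equation}
with load strictly less than $L_{\mathrm{CAMR}}$.
\end{theorem}

The degenerate value $q=1$, where CAMR has a single job and coincides with CCDC, is covered by Theorem~\ref{thm:split}, in one round and for all aggregate functions.

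\begin{example}
\label{ex:books}
The running example of \cite{CAMR} counts six words in each of $J=4$ books of $N=6$ chapters, with $k=3$ and $q=2$. Each of the six servers may store eight chapters, and $L_{\mathrm{CAMR}}=1$.
\end{example}

\section{Description of the Uncoded Scheme}
\label{sec:scheme}

In this section $k\geq3$, $q\geq2$, and $J$ satisfies \eqref{eq:jobs}.

\subsection{Job assignment and file placement}

Let $s=\lfloor\mu J\rfloor$. Server $U_t$ stores all subfiles of the jobs
$$(t-1)s+1,\ (t-1)s+2,\ \dots,\ ts \pmod J.$$
Since $s\leq\mu J<J$, these $s$ jobs are distinct and the storage fraction is at most $\mu$.

Every job is stored somewhere. Indeed, $J\geq2q$ gives $\mu J\geq 2(k-1)/k\geq1$. As $\lfloor x\rfloor\geq x/2$ for $x\geq1$,
$$Ks\geq\frac{K\mu J}{2}=\frac{(k-1)J}{2}\geq J,$$
so the indices $1,\dots,Ks$ cover every residue modulo $J$.

\subsection{Map phase}

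For each job $j$ that it stores, a server maps all $N$ subfiles and combines the results into $\phi_1^{(j)},\dots,\phi_K^{(j)}$.

\subsection{Shuffle phase}

Whenever $U_t$ does not store job $j$, the lowest-numbered server that does store it sends $\phi_t^{(j)}$ to $U_t$.

\subsection{Reduce phase}

For every $j$, server $U_t$ has either computed or received $\phi_t^{(j)}$, and it outputs this value.

\begin{example}
In Example~\ref{ex:books} we have $s=1$, and the servers store books $1,2,3,4,1,2$, respectively. Each uses six of its eight chapter slots and receives three word counts. The load is $18/24=3/4$.
\end{example}

\section{Communication Load Analysis}
\label{sec:load}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k\geq3$, assume \eqref{eq:jobs}, and use the scheme of Section~\ref{sec:scheme}. Each server receives $J-s$ values of $B$ bits. From $J\geq2(k-1)$ and $\mu<1/q\leq1/2$ we get $1/J<(1-\mu)/(k-1)$. Hence, by \eqref{eq:target},
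$$L=1-\frac{s}{J}<1-\mu+\frac1J<L_{\mathrm{CAMR}}.$$
The choice $J=q^{k-1}$ satisfies \eqref{eq:jobs}, because $q^{k-1}\geq q^2\geq2q$ and $q^{k-1}\geq2^{k-1}\geq2(k-1)$.

Now let $k=2$, so that $J=q$ and $K=2J$. Cut every job in half and give each server its own half. The storage fraction is $1/K=\mu$. Each server sends to every other server $U_t$ the aggregate of the $t$-th function over its half. Then $U_t$ has the aggregates over both halves of every job and combines them. The load is
\[
L=\frac{K(K-1)B}{JKB}=\frac{2q-1}{q}=L_{\mathrm{CAMR}}.\qedhere
\]
\end{proof}

\section{Comparison With Other Schemes}
\label{sec:comparison}

For $k\geq3$ and $q\geq2$, the threshold \eqref{eq:jobs} is smaller than the number of servers, while CAMR uses $q^{k-1}$ jobs and CCDC uses $\binom{K}{k}$ (see Table~\ref{tab:comparison}). On the same $q^{k-1}$ jobs, no server stores or maps more subfiles in our scheme than in CAMR. Since values are never cut into packets, Theorem~\ref{thm:main} also needs no condition on $B$.

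This does not conflict with the finding of \cite{CCDC} that CCDC outperforms combining alone. The combining baseline in the appendix of \cite{CCDC} repeats one single-job strategy, so each server holds a fraction $\mu$ of \emph{every} job. CCDC and CAMR both drop that restriction and concentrate each job on $k$ servers. Our scheme uses the same freedom.

\begin{table}[t]
\centering
\caption{Jobs and loads for $K=100$ and $\mu=(k-1)/K$. CCDC, CAMR and Theorem~\ref{thm:split} all have load $L_{\mathrm{CAMR}}$. Theorem~\ref{thm:split} may use two rounds for nonlinear aggregation.}
\label{tab:comparison}
\begin{tabular}{|l||r|r|r|}
\hline
&$k=2$&$k=4$&$k=5$\\
\hline
Jobs, CCDC&4950&3921225&75287520\\
Jobs, CAMR&50&15625&160000\\
Jobs, Theorem~\ref{thm:main}&50&50&40\\
Jobs, Theorem~\ref{thm:split}&50&25&20\\
\hline
$L_{\mathrm{CAMR}}$&1.980&1.293&1.200\\
Load, Theorem~\ref{thm:main}&1.980&0.980&0.975\\
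\hline
\end{tabular}
\end{table}

We next compare the schemes on the placement they use.

\begin{definition}
In a \emph{leave-one-out placement}, each job is cut into $k$ equal batches and has $k$ distinct servers as \emph{owners}. Its $i$-th owner stores all of its batches except the $i$-th.
\end{definition}

CCDC and CAMR both use such placements, and both cut values into $k-1$ packets. Accordingly, suppose from now on that $k-1$ divides $B$. We call the aggregation \emph{linear} if $*$ is coordinatewise addition in $G^{k-1}$ for an abelian group $G$ of order $2^{B/(k-1)}$. This includes addition in $\mathbb{F}_{2^B}$, the setting of \cite{CCDC}.

\begin{theorem}
\label{thm:split}
Let $k\geq2$ and $q\geq1$, with $k\mid N$ and $(k-1)\mid B$. Every leave-one-out placement, for any number of jobs, admits a shuffle of load exactly $L_{\mathrm{CAMR}}$ in which each message involves a single job. Two rounds suffice for arbitrary aggregate functions. One round suffices if the aggregation is linear or $q=1$.

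If $q\mid J$, in particular if $J=q$ or $J=q^{k-1}$, there is a leave-one-out placement with storage fraction exactly $\mu$.
\end{theorem}

The proof is in the Appendix. The owners of a job run a coded exchange on behalf of all $K$ servers and pass the results on, so the way in which owner sets intersect plays no role. A coded stage on behalf of other servers, followed by an uncoded stage, was used earlier by Gupta and Lalitha \cite{GuptaL17} to reduce cross-rack traffic for a single job without aggregation.

If one insists at once on a leave-one-out placement, a single round and nonlinear aggregation, then for $k\geq3$ and $q\geq2$ we do not improve on CAMR's own shuffle. For completeness, the Appendix ends with a direct verification of that shuffle. Neither theorem depends on it.

\appendix

We regard $B$-bit values as elements of $G^{k-1}$. For linear aggregation, $G$ is the given group. Otherwise we take $G=\mathbb{F}_2^{B/(k-1)}$, so that $+$ is bitwise XOR and need not be related to $*$. The following lemma is the standard coded exchange \cite{JiCM16}, \cite{LiMA16}, \cite[Lemma~2]{CAMR}, stated so as to record what the other servers overhear.

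\begin{lemma}
\label{lem:exchange}
Let $O_1,\dots,O_k$ be servers and let $d_1,\dots,d_k\in G^{k-1}$, where $O_m$ knows $d_l$ for all $l\neq m$. After one round of $kB/(k-1)$ bits, every server in the cluster knows $d_i+e_i$ for each $i$, where $e_i$ is a value that $O_i$ knew before the round. In particular, $O_i$ learns $d_i$.
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:exchange}}

Label the $k-1$ coordinates of $d_i$, in order, as $d_i[m]$ with $m\in[k]\setminus\{i\}$. Each $O_m$ broadcasts $X_m=\sum_{l\neq m}d_l[m]$, which has $B/(k-1)$ bits. Then $(X_m)_{m\neq i}=d_i+e_i$, where $e_i[m]=\sum_{l\neq i,m}d_l[m]$ involves only values known to $O_i$.\hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:split}}

Fix a job, with owners $O_1,\dots,O_k$. Partition the servers into $q$ ordered groups of size $k$, one of which is $(O_1,\dots,O_k)$. For each group $(V_1,\dots,V_k)$ proceed as follows.

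The output required by $V_i$ is $a_i*d_i$, where $d_i$ is the aggregate of its function over batch $i$ and $a_i$ is the aggregate over the other batches. After the Map phase, $O_i$ knows $a_i$ and every $d_l$ with $l\neq i$. By Lemma~\ref{lem:exchange}, $O_i$ learns $d_i$. It computes $a_i*d_i$ and, unless $V_i=O_i$, sends this to $V_i$ in a second round.

The job costs $q$ exchanges and $K-k$ forwarded values, so
\begin{equation}
\label{eq:count}
L=\frac1K\left(\frac{qk}{k-1}+K-k\right)=\frac1{k-1}+\frac{q-1}{q},
\end{equation}
which equals $L_{\mathrm{CAMR}}$.

If $q=1$, nothing is forwarded. If the aggregation is linear, we use the familiar device of subtracting known interference in advance. In place of $a_i+d_i$, the owner sends $a_i-e_i$, which depends only on its own Map outputs. Then $V_i$ adds the overheard $d_i+e_i$ and obtains $a_i+d_i$. In both cases one round suffices, at the same load.

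Finally, let $q\mid J$. Split the servers into $q$ disjoint sets of size $k$ and let each set own $J/q$ jobs. Each server then stores the fraction $\frac1q\cdot\frac{k-1}{k}=\mu$ of the data.\hfill$\square$

\subsection*{Correctness of the Original CAMR Shuffle}

What follows is the scheme of \cite{CAMR} in coordinates, with its first two stages merged. The servers are the pairs $(i,b)\in[k]\times\mathbb{Z}_q$. The jobs are the $q^{k-1}$ vectors $c\in\mathbb{Z}_q^k$ with $c_k=c_1+\dots+c_{k-1}$, so any $k-1$ coordinates may be chosen freely and determine the job. The $i$-th owner of $c$ is $(i,c_i)$. Each server thus owns $J/q$ jobs, and the storage fraction is $\mu$.

For $x\in\mathbb{Z}_q^k$ and $i\in[k]$, let $x^i$ be the job that agrees with $x$ outside coordinate $i$. Let $d_i$ be the aggregate of the function of server $(i,x_i)$ over batch $i$ of $x^i$. For $m\neq i$, server $(m,x_m)$ is the $m$-th owner of $x^i$ and so knows $d_i$. Apply Lemma~\ref{lem:exchange} to the servers $(1,x_1),\dots,(k,x_k)$, once for each $x$.

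Server $(i,b)$ thereby obtains its aggregate over batch $i$ of every job $c$: take for $x$ the vector $c$ with coordinate $i$ replaced by $b$. Its aggregate over the other batches is known to $(i,c_i)$ from the Map phase, and that server sends it unless $b=c_i$. This is a one-round shuffle with $q^k=qJ$ exchanges and $(K-k)J$ unicast values, so its load is again \eqref{eq:count}.\hfill$\square$

\end{document}
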